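\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ILSE}{{\tt ILSE}}

\title{The complexity of estimating the backward error for the equality constrained indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the norm of the smallest perturbation that makes a given vector a minimizer of an equality constrained indefinite least squares problem. For every fixed $\delta>0$, this backward error is NP-hard to approximate within a factor $2^{L^{1-\delta}}$, where $L$ is the length of the rational input. This holds for unstructured perturbations in the Frobenius or spectral norm, and for problems with a unique solution. We also determine how much accuracy must be given up to recover polynomial time. For uniquely solvable problems with data of norm at most one and more positive rows than degrees of freedom, a number $\nu$ with $\nu\le\mu_2\le16\nu^{1-\delta}$, where $\mu_2$ is the spectral norm backward error, can be computed in time $L^{O(1/\delta)}$. Under the exponential time hypothesis, the order $1/\delta$ of the exponent is optimal.
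\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m\ge n$, $b\in\R^m$, $B\in\R^{s\times n}$, $d\in\R^s$, and $\Sigma=\diag(I_p,-I_q)$ with $p+q=m$. The equality constrained indefinite least squares (ILSE) problem of Bojanczyk, Higham and Patel \cite{BHP} is
\begin{equation}\label{eq:ilse}
\min_x\,(b-Ax)^\top\Sigma(b-Ax)\quad\text{subject to}\quad Bx=d.
\end{equation}
We call it uniquely solvable when it satisfies the standard conditions
\begin{equation}\label{eq:cond}
\rank(B)=s,\qquad A^\top\Sigma A\ \text{is positive definite on}\ \ker B.
\end{equation}
The solution is then determined by the normal equations
\begin{equation}\label{eq:normal}
A^\top\Sigma(b-Ax)=B^\top\xi,\qquad Bx=d,
\end{equation}
or equivalently by the nonsingular augmented system
\begin{equation}\label{eq:aug}
\mathcal A\begin{bmatrix}-\xi\\ \Sigma(b-Ax)\\ x\end{bmatrix}=\begin{bmatrix}d\\ b\\ 0\end{bmatrix},\qquad
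\mathcal A=\begin{bmatrix}0&0&B\\ 0&\Sigma&A\\ B^\top&A^\top&0\end{bmatrix}.
\end{equation}
A backward stable algorithm is given in \cite{MV}.

The backward error of a computed vector $y$ is the distance from the data to the nearest problem that $y$ solves. For ordinary least squares, Wald\'en, Karlson and Sun \cite{WKS} found an exact formula for it. The estimate of Karlson and Wald\'en \cite{KW} is within a factor $\sqrt2$ of the exact value, however ill conditioned the problem is \cite{GJT}. Hallman extended this guarantee to several right-hand sides \cite{H20} and recently obtained a variational formula \cite{H26}. For constrained least squares there are the upper bounds of Cox and Higham \cite{CH}, and linearization estimates for least squares problems are developed in \cite{LZ}. Diao and Zhou \cite{DZ} introduced the backward error for ILSE and noted the difficulty of finding a formula. Under a smallness hypothesis, they showed that a linearized estimate is within a constant factor of the least perturbation for which $y$ satisfies \eqref{eq:normal}.

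When $\Sigma$ is indefinite, a vector that satisfies the perturbed normal equations may be a saddle point or a maximizer. Chang, Golub and Paige \cite{CGP} met the same distinction for data least squares. We ask whether the distance to a problem that $y$ actually \emph{minimizes} has an efficient estimate that is valid regardless of conditioning, as it does for ordinary least squares. Our results, for rational input of length $L$ and fixed $\delta>0$, are as follows.
\begin{itemize}
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial time estimate is accurate even within a factor $2^{L^{1-\delta}}$. This remains true when \eqref{eq:cond} and the smallness hypothesis of \cite{DZ} both hold (Theorem \ref{th:hard}).
\item For data of norm at most one with \eqref{eq:cond} and $p>n-s$, the spectral norm backward error can be enclosed in an interval $[\nu,16\nu^{1-\delta}]$ in time $L^{O(1/\delta)}$ (Theorem \ref{th:alg}). Since \eqref{eq:cond} forces $p\ge n-s$, only one value of $p$ is excluded.
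\item Under the exponential time hypothesis, such an enclosure requires time $L^{\Omega(1/\delta)}$ (Theorem \ref{th:eth}).
\end{itemize}
Thus \eqref{eq:ilse} can be solved exactly in polynomial time, while measuring the backward error of a proposed solution is intractable. We know of no earlier hardness result for the unstructured normwise backward error of a least squares problem.

Section \ref{sec:main} contains the definitions and proofs. Section \ref{sec:ex} works out the smallest case of our construction, and Section \ref{sec:con} discusses the scope of the results.

\section{Main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Put
\[
M=\begin{bmatrix}A&b\\ B&d\end{bmatrix},\qquad \Delta=\begin{bmatrix}E&f\\ F&g\end{bmatrix}.
\]
Let $\mathcal S(y)$ be the set of all $\Delta$ such that $y$ is a minimizer of \eqref{eq:ilse} with data $M+\Delta$. The backward errors of $y$ are
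\[
\mu_F=\inf_{\Delta\in\mathcal S(y)}\|\Delta\|_F,\qquad \mu_2=\inf_{\Delta\in\mathcal S(y)}\|\Delta\|,
\]
so that $\mu_2\le\mu_F\le\sqrt{n+1}\,\mu_2$. Fixed positive weights on the blocks of $\Delta$, as in \cite{DZ}, change these numbers by at most constant factors. We take all weights equal to one.

Let $\mu_\ILSE\le\mu_F$ be the infimum of $\|\Delta\|_F$ subject only to the perturbed normal equations
\[
(A+E)^\top\Sigma\bigl(b+f-(A+E)y\bigr)=(B+F)^\top\xi\ \text{ for some }\xi,\qquad (B+F)y=d+g.
\]
The linearized estimate $\rho$ is the same infimum after the term $E^\top\Sigma(f-Ey)$ is deleted. It is shown in \cite[Section 2]{DZ} that $2\rho/(1+\sqrt2)\le\mu_\ILSE\le2\rho$ provided that $b\ne Ay$ and
\begin{equation}\label{eq:small}
4\tau_0\rho\sqrt{1+\|y\|^2}<1.
\end{equation}
Here $\tau_0$ is an explicit quantity satisfying $\tau_0\le\max\{1,\sqrt{1+\|y\|^2}/\|b-Ay\|\}$.

In statements about complexity, $M$ and $y$ are rational, $L$ is their total binary length, and time is counted in bit operations. To approximate $\mu$ within a factor $R$ means to produce $\nu$ with $\nu\le\mu\le R\nu$.

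We begin with the lower bound. We shall show that a backward error computation can decide a system of quadratic inequalities. The first lemma provides hard systems with few inequalities.

\begin{lemma}\label{lem:lists}
Let $k$ lists of integers of modulus at most $U\ge1$ be given, and put $K=6k+2$ and $W=400k^4U^6$. One can construct in polynomial time symmetric integer matrices $S_1,\dots,S_K$ with $\|S_j\|\le W$ and the following property. If one entry can be chosen from each list so that the sum is zero, then
\begin{equation}\label{eq:yes}
\text{some $v$ with $v_1=1$ and $\|v\|\le W$ satisfies $v^\top S_jv>0$ for all $j$.}
\end{equation}
Otherwise,
\begin{equation}\label{eq:no}
\min_j v^\top S_jv\le-\|v\|^2\quad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
We may take $U$ to be an integer. Let $\Gamma_i$ be the diagonal matrix formed from the $i$th list. For $v=(\alpha,\beta_1,\dots,\beta_k,u_1,\dots,u_k)$, with scalars $\alpha,\beta_i$ and vectors $u_i$, consider the $3k+1$ quadratic forms
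\[
\|u_i\|^2-\alpha^2,\qquad u_i^\top\Gamma_iu_i-\alpha\beta_i,\qquad \|\Gamma_iu_i\|^2-\beta_i^2,\qquad (\beta_1+\dots+\beta_k)^2.
\]
Put $c=150k^3U^4$. The $S_j$ are the matrices of the forms $\|v\|^2\pm2c\varphi(v)$, where $\varphi$ runs through this family. They are integer matrices of norm at most $1+2ckU^2\le W$.

Given a choice with sum zero, take $\alpha=1$, let $\beta_i$ be the chosen entries, and let $u_i$ be the corresponding coordinate vectors. Every $\varphi$ vanishes, which gives \eqref{eq:yes}.

Suppose that \eqref{eq:no} fails. Then some unit vector $v$ has $|\varphi(v)|<1/c$ for all $\varphi$. The first and third forms give $1\le3kU^2(\alpha^2+1/c)$, so $\alpha^2\ge1/(4kU^2)$. After dividing $v$ by $\alpha$ we have $\alpha=1$ and
\[
|\varphi(v)|\le\vartheta:=4kU^2/c<(6kU)^{-2}.
\]
Hence $\|u_i\|^2\ge1/2$ and $|\beta_i|\le2U$. Expanding the square gives
\[
\|(\Gamma_i-\beta_iI)u_i\|^2\le(1+|\beta_i|)^2\vartheta\le9U^2\vartheta.
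\]
So $\beta_i$ is within $5U\sqrt\vartheta$ of an entry of the $i$th list. The sum of these entries is an integer of modulus at most $(5kU+1)\sqrt\vartheta<1$, and is therefore zero.
\end{proof}

The next lemma is a finite dimensional form of Lance's interpolation theorem for nest algebras \cite{Lance}.

\begin{lemma}\label{lem:tri}
Let $\eta=(\eta_1,\dots,\eta_K)$ and $\zeta=(\zeta_1,\dots,\zeta_K)$ be block vectors with $\sum_{i\ge j}\|\zeta_i\|^2>\sum_{i\ge j}\|\eta_i\|^2$ for $j=1,\dots,K$. Then there is a block lower triangular matrix $X$ with $X^\top\zeta=\eta$, $\|X\|<1$ and $\rank X\le K$.
\end{lemma}

\begin{proof}
Choose $0<\kappa<1$ so that the inequalities remain true with $\kappa\zeta$ in place of $\zeta$. They allow us to choose numbers $m_{ij}\ge0$ for $i\ge j$, successively for $j=K,\dots,1$, such that
\[
\sum_i m_{ij}=\|\eta_j\|^2,\qquad \sum_j m_{ij}\le\kappa^2\|\zeta_i\|^2.
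\]
Put $X_{ij}=m_{ij}\zeta_i\eta_j^\top/(\|\zeta_i\|^2\|\eta_j\|^2)$ when $m_{ij}>0$, and let all other blocks be zero. Then $X^\top\zeta=\eta$, and each block row has rank at most one. By the Cauchy--Schwarz inequality,
\[
|a^\top Xc|\le\sum_{m_{ij}>0}m_{ij}\frac{\|a_i\|}{\|\zeta_i\|}\frac{\|c_j\|}{\|\eta_j\|}\le\kappa\|a\|\|c\|.\qedhere
\]
\end{proof}

We now give the main construction. By grading the constraints, we make a normwise small perturbation act like a free choice of the triangular matrix $X$. A hyperbolic transformation makes the perturbation of $b$ act like a free choice of $v$.

\begin{theorem}\label{th:embed}
Let $S_1,\dots,S_K$ be symmetric integer $l\times l$ matrices with $\|S_j\|\le W$, where $W\ge\max\{10,K+1\}$. Let $\Lambda\ge W^5$ be an integer and put $\varepsilon=\Lambda^{-2K-6}$. One can construct in polynomial time rational data satisfying \eqref{eq:cond}, with $m=n=(3K+2)l$, $p>n-s$, $d=0$ and $\|M\|\le2$, such that the following hold for $y=0$.
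\begin{itemize}
\item[(a)] If \eqref{eq:yes} holds, then $\mu_F\le W^3\varepsilon$.
\item[(b)] If \eqref{eq:no} holds, then $\mu_2\ge\Lambda\varepsilon$.
\item[(c)] In every case $b\ne0$, $\max\{\rho,\mu_\ILSE\}\le W^3\varepsilon$, and \eqref{eq:small} holds.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The data.} Put $S_0=S_{K+1}=0$, and for $0\le j\le K$ define
\[
\eta_j(v)=(S_j-S_{j+1}-\tfrac12I)v,\qquad \zeta_j(v)=(S_j-S_{j+1}+\tfrac12I)v.
\]
Telescoping gives
\begin{equation}\label{eq:tail}
\sum_{i\ge j}\bigl(\|\zeta_i(v)\|^2-\|\eta_i(v)\|^2\bigr)=2v^\top S_jv,\qquad 0\le j\le K.
\end{equation}
Let $s=2(K+1)l$ and $m=n=s+Kl$. A vector in $\R^m$ consists of $Kl$ padding coordinates, followed by blocks $\eta_0,\dots,\eta_K,\zeta_0,\dots,\zeta_K$ of length $l$. The negative entries of $\Sigma$ are those of the $\zeta$ blocks, so $p=(2K+1)l>n-s$. We identify $\R^s$ with the subspace on which the padding coordinates vanish.

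Let $\Pi v\in\R^s$ have the blocks $\eta_j(v)$ and $\zeta_j(v)$. From \eqref{eq:tail} with $j=0$ and the parallelogram law,
\begin{equation}\label{eq:Pi}
\Pi^\top\Sigma\Pi=0,\qquad \|v\|^2\le\|\Pi v\|^2\le9W^3\|v\|^2.
\end{equation}
Put $\omega_j=\Lambda^{2j+2}$ and $h=\varepsilon\omega_0$. Let $P$ be the orthogonal projector onto $\{\Pi v:v_1=0\}$. Since $P\Sigma P=0$, the orthogonal projectors $P$ and $\Sigma P\Sigma$ have orthogonal ranges. Therefore
\[
T=I+(\omega_0-1)P+(\omega_0^{-1}-1)\Sigma P\Sigma
\]
is symmetric, preserves $\R^s$, and satisfies
\[
T\Sigma T=\Sigma,\qquad \|T\|,\|T^{-1}\|\le\omega_0,\qquad TP=\omega_0P,\qquad \|T(I-P)\|\le1.
\]
Let $\Omega$ be the diagonal matrix on $\R^s$ that multiplies every $\eta$ block by $\omega_0$ and the block $\zeta_j$ by $\omega_j$. For $x=(x_1,\dots,x_K)\in\R^{Kl}$, put $\tilde x=(\varepsilon\omega_1x_1,\dots,\varepsilon\omega_Kx_K)$. Let $Gx\in\R^s$ have $(\eta_1,\dots,\eta_K)=\tilde x$ and all other blocks zero.

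The unknown of our problem is $(x,t)\in\R^{Kl}\times\R^s$, and the data are
\[
A(x,t)=t,\qquad B(x,t)=\Omega^{-1}(Tt-Gx),\qquad b=h(I-P)\Pi e_1,\qquad d=0.
\]
Clearly $\rank B=s$. On $\ker B$ we have $t^\top\Sigma t=(Gx)^\top\Sigma(Gx)=\|\tilde x\|^2$, so \eqref{eq:cond} holds. Each of $A$, $b$, $\Omega^{-1}T$ and $\Omega^{-1}G$ has norm at most one, so $\|M\|\le2$.

We record that
\begin{equation}\label{eq:b}
Tb=b,\qquad b+\operatorname{range}P=\{h\Pi v:v_1=1\},\qquad h\le\|b\|\le1.
\end{equation}
The first identity follows from $Pb=0$ and $P\Sigma\Pi=0$. The lower bound follows from the second identity and \eqref{eq:Pi}.

\smallskip
\emph{Proof of (a) and (c).} Write $\eta(v)$ and $\zeta(v)$ for the block vectors with indices $1,\dots,K$. Suppose that $v_1=1$ and that $X$ is block lower triangular with $X^\top\zeta(v)=\eta(v)$. Let $G_Xx\in\R^s$ have $(\zeta_1,\dots,\zeta_K)=X\tilde x$ and all other blocks zero. Take
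\[
E=0,\qquad f=\varepsilon P\Pi v,\qquad F(x,t)=-\Omega^{-1}G_Xx,\qquad g=0.
\]
The nonzero blocks of $F$ are $-\varepsilon(\omega_j/\omega_i)X_{ij}$ with $i\ge j$. Hence
\begin{equation}\label{eq:cost}
\|\Delta\|_F^2\le\varepsilon^2\bigl(\|\Pi v\|^2+\|X\|_F^2\bigr).
\end{equation}
We have $T(b+f)=h\Pi v$, and the perturbed constraint is $Tt=(G+G_X)x$. On the feasible set the perturbed objective is therefore
\[
-2h\bigl(\eta(v)-X^\top\zeta(v)\bigr)^\top\tilde x+\|\tilde x\|^2-\|X\tilde x\|^2=\|\tilde x\|^2-\|X\tilde x\|^2.
\]
Thus $y=0$ satisfies the perturbed normal equations. If $\|X\|<1$, then the perturbed problem satisfies \eqref{eq:cond} and $y$ is its minimizer.

For (a), take $v$ from \eqref{eq:yes}. By \eqref{eq:tail}, Lemma \ref{lem:tri} supplies $X$ with $\|X\|<1$ and $\|X\|_F^2\le K$. Then \eqref{eq:cost} gives $\|\Delta\|_F^2\le(9W^5+K)\varepsilon^2\le W^6\varepsilon^2$.

For (c), take $v=e_1$. Since $S_K$ is an integer matrix, $\|\zeta_K(v)\|\ge1/2$. Let the last block row of $X$ be $\zeta_K(v)\eta(v)^\top/\|\zeta_K(v)\|^2$ and let the other block rows vanish. Then $\|X\|_F\le2\|\Pi v\|$, and $\|\Delta\|_F^2\le45W^3\varepsilon^2\le W^6\varepsilon^2$. As $E=0$, this bounds both $\mu_\ILSE$ and $\rho$. Finally $\tau_0\le1/h$ by \eqref{eq:b}, so $4\tau_0\rho\le4W^3/\Lambda^2<1$.

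\smallskip
\emph{Proof of (b).} Let $\Delta$ be any perturbation with $\|\Delta\|\le\Lambda\varepsilon$ for which $y=0$ is feasible, so that $g=0$. We exhibit a feasible point with a smaller objective value.

We have $T(b+f)=b+\omega_0Pf+T(I-P)f$. By \eqref{eq:b}, this can be written as
\[
T(b+f)=h(\Pi v+e),\qquad v_1=1,\qquad \|e\|\le1/\Lambda.
\]
Put $a=\|\Pi v\|\ge1$. By \eqref{eq:Pi}, the objective value at $y$ is at least $-3h^2a^2/\Lambda$.

By \eqref{eq:no} there is $j\ge1$ with $v^\top S_jv\le-\|v\|^2$. Put $x_i=h\eta_i(v)/(\varepsilon\omega_i)$ for $i\ge j$ and $x_i=0$ for $i<j$. Then $\|x\|\le ha/(\varepsilon\omega_j)$. The perturbed constraint reads
\[
t=T^{-1}Gx-T^{-1}\Omega F(x,t),
\]
where $\|T^{-1}G\|\le\omega_0\omega_K\varepsilon=\Lambda^{-2}$ and $\|T^{-1}\Omega F\|\le\Lambda^{-1}$. So it has a solution $t$ with $\|t\|\le\|x\|$. The point $u=(x,t)$ is feasible, and $\|u\|\le2ha/(\varepsilon\omega_j)$. Its residual $r=b+f-(A+E)u$ satisfies
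\[
Tr=h\Pi v-Gx+he+\Omega Fu-TEu.
\]
Let $Q$ be the coordinate projector that annihilates the blocks $\zeta_j,\dots,\zeta_K$. Then $Q(h\Pi v-Gx)=h\pi$, where $\pi$ is obtained from $\Pi v$ by annihilating all blocks with index at least $j$. By \eqref{eq:tail}, $\pi^\top\Sigma\pi=2v^\top S_jv$. Since $\|Q\Omega\|=\omega_{j-1}$,
\[
\|QTr-h\pi\|\le\frac h\Lambda+(\omega_{j-1}+\omega_0)\Lambda\varepsilon\,\frac{2ha}{\varepsilon\omega_j}\le\frac{5ha}{\Lambda}.
\]
The coordinates removed by $Q$ carry negative signs, so
\[
r^\top\Sigma r=(Tr)^\top\Sigma(Tr)\le(QTr)^\top\Sigma(QTr)\le h^2\bigl(-2\|v\|^2+11a^2/\Lambda\bigr).
\]
The objective value at $u$ minus that at $y$ is thus at most $h^2\|v\|^2(-2+126W^3/\Lambda)$. This is negative because $\Lambda\ge100W^3$. Hence $\Delta\notin\mathcal S(y)$.
\end{proof}

\begin{theorem}\label{th:hard}
Fix $0<\delta<1$. It is NP-hard to approximate $\mu_F$, or $\mu_2$, within a factor $2^{L^{1-\delta}}$. This holds even for inputs that satisfy \eqref{eq:cond}, \eqref{eq:small}, $By=d$, $p>n-s$ and $\|M\|\le1$.
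\end{theorem}

\begin{proof}
Given a subset sum instance with integers $a_1,\dots,a_k$, form the lists $\{0,a_i\}$ and subtract the target from both entries of the first list. Apply Lemma \ref{lem:lists} and Theorem \ref{th:embed} with $\Lambda=2^\lambda$, and divide the data by two. The division halves the backward errors, $\rho$ and $\|b\|$, so the verification of \eqref{eq:small} is unchanged. Both backward errors are at most $W^3\varepsilon/2$ if the instance is solvable, and at least $\Lambda\varepsilon/2$ if it is not.

The data are Laurent polynomials in $\Lambda$ of degree $O(K)$, whose coefficients do not depend on $\Lambda$ and are computable in polynomial time. Hence $L\le L_0\lambda$, where $L_0$ is polynomial in the length of the subset sum instance. We can choose a polynomially bounded $\lambda\ge5\log_2W$ with $\lambda-3\log_2W>(L_0\lambda)^{1-\delta}$. The gap $\Lambda/W^3$ then exceeds $2^{L^{1-\delta}}$, and an approximation within this factor decides the instance.
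\end{proof}

In Theorem \ref{th:embed}, a system of $K$ inequalities produces a gap of at most $\varepsilon^{-1/(2K+6)}$. We next prove a converse: to locate a backward error $\varepsilon$ within a factor $\varepsilon^{-\delta}$, only $O(1/\delta)$ quadratic functions are needed.

We use the following result, which is due to Karow \cite{Karow}. Since our reference is a conference abstract, we include a proof. The case $k=1$ is Yuan's lemma \cite{Yuan}, which we take as known. We write $n_+$ for the number of positive eigenvalues of a form.

\begin{lemma}\label{lem:karow}
Let $H_0,H_1$ be quadratic forms on a finite dimensional real space, and put $H_t=(1-t)H_0+tH_1$. If $n_+(H_t)\ge k$ for all $t\in[0,1]$, then $H_0$ and $H_1$ are both positive definite on some subspace of dimension $k$.
\end{lemma}

\begin{proof}
By compactness, the hypothesis survives small perturbations. After decreasing both forms slightly, we may assume that their matrices are nonsingular and that $H_0^{-1}H_1$ has simple eigenvalues. The space then splits into invariant lines, for the real eigenvalues, and invariant planes, for the conjugate pairs. These are mutually orthogonal for both forms. On each plane $H_0$ is indefinite and every $H_t$ is nonsingular, so $n_+(H_t)=1$ there.

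Let $c$ count these planes together with the lines on which both forms are positive. Suppose that $e=k-c>0$. List the lines on which $H_t$ passes from positive to negative by their crossing times $d_1>d_2>\cdots$. List those on which it passes from negative to positive by their crossing times $u_1<u_2<\cdots$. The hypothesis at $t=0$ and $t=1$ gives at least $e$ lines of each kind. For $1\le i\le e$ we have $u_i<d_{e+1-i}$, since otherwise
\[
n_+(H_{u_i})\le c+(i-1)+(e-i)<k.
\]
So every $H_t$ has a positive eigenvalue on the span of the two corresponding lines.

Whether or not $c<k$, we have found $k$ independent subspaces, mutually orthogonal for both forms, on each of which $n_+(H_t)\ge1$ for all $t$. By Yuan's lemma, each contains a vector on which both forms are positive. These vectors span the required subspace.
\end{proof}

Put $C=[A\ \ b]$, $D=[B\ \ d]$, $z=(-y,1)\in\R^{n+1}$ and $\mathcal V=z^\perp$. Let $r\in\R^m$ be a candidate for the perturbed residual, and put $\gamma=r^\top\Sigma r$. For $(x,w)\in\mathcal V\times\R^m$ define
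\begin{align*}
\ell_r(x,w)&=r^\top\Sigma w-\gamma x_{n+1},& \Phi_r(x,w)&=w^\top\Sigma w-\gamma x_{n+1}^2,\\
\psi(x,w)&=\|w-Cx\|^2+\|Dx\|^2,& \Psi_\varepsilon(x,w)&=\varepsilon^2\|x\|^2-\psi(x,w).
\end{align*}
Let $0<\varepsilon\le1$, $\omega\ge2$ and $\lambda_j=2\omega^{2j}$, and choose an integer $J\ge1$ with $\lambda_J\ge4/\varepsilon^2$. We call $r$ \emph{admissible} if
\begin{equation}\label{eq:ball}
\|r-Cz\|^2+\|Dz\|^2\le\varepsilon^2\|z\|^2
\end{equation}
and each of the $J+2$ forms
\begin{equation}\label{eq:forms}
\Psi_\varepsilon,\qquad \Phi_r+\lambda_j\Psi_\varepsilon\quad(0\le j\le J)
\end{equation}
has at least $n-s$ positive eigenvalues on $\ker\ell_r$.

\begin{theorem}\label{th:test}
Assume \eqref{eq:cond}, $\|M\|\le1$ and $p>n-s$. If $\mu_2<\varepsilon$, then an admissible vector exists. If an admissible vector exists, then $\mu_2\le2\omega\varepsilon$.
\end{theorem}

\begin{proof}
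Let $C',D'$ be perturbed data with $D'z=0$, and put $r=C'z$. The feasible points correspond to the vectors $u\in\ker D'$ with $u_{n+1}=1$. By homogeneity and continuity, $y$ is a minimizer exactly when $(C'u)^\top\Sigma(C'u)\ge\gamma u_{n+1}^2$ on $\ker D'$. For $u=\alpha z+x$ with $x\in\mathcal V$,
\begin{equation}\label{eq:expand}
(C'u)^\top\Sigma(C'u)-\gamma u_{n+1}^2=2\alpha\,\ell_r(x,C'x)+\Phi_r(x,C'x).
\end{equation}

Suppose that $\Delta\in\mathcal S(y)$ and $\|\Delta\|<\varepsilon$. Then \eqref{eq:ball} holds for $r=C'z$. The subspace $\{(x,C'x):x\in\mathcal V\cap\ker D'\}$ has dimension at least $n-s$. On it, $\ell_r=0$ and $\Phi_r\ge0$ by \eqref{eq:expand}. Also $\psi=\|\Delta x\|^2$ there, so $\Psi_\varepsilon$ is positive definite. Hence $r$ is admissible.

Conversely, let $r$ be admissible. We claim that
\begin{equation}\label{eq:all}
n_+\bigl((\Phi_r+\lambda\Psi_{\omega\varepsilon})|_{\ker\ell_r}\bigr)\ge n-s\qquad\text{for all }\lambda\ge2/\omega^2.
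\end{equation}
For $\lambda_j/\omega^2\le\lambda\le\lambda_j$ this follows from $\lambda\Psi_{\omega\varepsilon}\ge\lambda_j\Psi_\varepsilon$. It remains to treat $\lambda\ge\lambda_J$, for which we use $\|w\|^2\le2\|x\|^2+2\psi$.

If $\gamma\ge0$, take an $(n-s)$-dimensional subspace of $\ker\ell_r$ on which $\Phi_r+\lambda_J\Psi_\varepsilon$ is positive definite. Its nonzero vectors satisfy
\[
0<\Phi_r+\lambda_J\Psi_\varepsilon\le(2+\lambda_J\varepsilon^2)\|x\|^2-(\lambda_J-2)\psi\le\tfrac12\lambda_J\bigl(3\varepsilon^2\|x\|^2-\psi\bigr).
\]
So $\Psi_{\omega\varepsilon}$ is positive definite there, and hence so is $\Phi_r+\lambda\Psi_{\omega\varepsilon}$.

If $\gamma<0$, take such a subspace for $\Psi_\varepsilon$ instead. Its nonzero vectors satisfy $x\ne0$, $\Phi_r\ge-\|w\|^2\ge-4\|x\|^2$ and $\lambda\Psi_{\omega\varepsilon}\ge3\lambda\varepsilon^2\|x\|^2\ge12\|x\|^2$. This proves \eqref{eq:all}.

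Since also $\Psi_{\omega\varepsilon}\ge\Psi_\varepsilon$, Lemma \ref{lem:karow} applies on $\ker\ell_r$ to the forms $\Phi_r+2\omega^{-2}\Psi_{\omega\varepsilon}$ and $\Psi_{\omega\varepsilon}$. It gives a subspace of dimension $n-s$ on which both are positive definite. This subspace contains no nonzero vector with $x=0$, so it is the graph of a linear map $x\mapsto w(x)$ on some $\mathcal X\subseteq\mathcal V$. For $0\ne x\in\mathcal X$,
\begin{equation}\label{eq:graph}
\ell_r(x,w(x))=0,\qquad \psi(x,w(x))<\omega^2\varepsilon^2\|x\|^2,\qquad \Phi_r(x,w(x))>-2\varepsilon^2\|x\|^2.
\end{equation}
On $\mathcal Z=\operatorname{span}\{z\}\oplus\mathcal X$ define $C'(\alpha z+x)=\alpha r+w(x)$ and $D'=0$. Leave the data unchanged on $\mathcal Z^\perp$. By \eqref{eq:ball} and \eqref{eq:graph}, this perturbation has norm at most $\varepsilon\sqrt{1+\omega^2}$.

We now remove the remaining negative curvature. Let $Z$ be an orthonormal basis matrix of $\mathcal Z$ with first column $z/\|z\|$, and let $Y$ consist of the first $p$ rows of $C'Z$. Since $p\ge n-s+1$, we can write $Y=U(Y^\top Y)^{1/2}$ with $U^\top U=I$. Put
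\[
\widetilde Y=U\bigl(Y^\top Y+2\varepsilon^2\diag(0,I_{n-s})\bigr)^{1/2}.
\]
Monotonicity of the matrix square root gives $\|\widetilde Y-Y\|\le\sqrt2\,\varepsilon$. Add $(\widetilde Y-Y)Z^\top$ to the first $p$ rows of $C'$. For $u=\alpha z+x\in\mathcal Z$, this increases $(C'u)^\top\Sigma(C'u)$ by exactly $2\varepsilon^2\|x\|^2$. By \eqref{eq:expand} and \eqref{eq:graph}, the new form equals $\gamma$ at $z$ and exceeds $\gamma u_{n+1}^2$ whenever $x\ne0$.

Finally, $\dim\mathcal Z^\perp=s$, so an arbitrarily small change of $D'$ on $\mathcal Z^\perp$ makes $\ker D'=\mathcal Z$. The perturbed problem then satisfies \eqref{eq:cond} and has the minimizer $y$. Since $\sqrt{1+\omega^2}+\sqrt2<2\omega$, we obtain $\mu_2\le2\omega\varepsilon$.
\end{proof}

To decide whether an admissible vector exists, we use a theorem of Grigoriev and Pasechnik \cite[Theorem 1.2 and Corollary 1.6]{GP}, which builds on work of Barvinok \cite{Barvinok}. Let $\mathcal Q:\R^N\to\R^k$ have polynomial components of degree at most two, and let $\mathcal P$ be a polynomial of degree at most $e$, all with integer coefficients. Then real solvability of $\mathcal P(\mathcal Q(X))=0$ can be decided in time $(eN)^{O(k)}$ times a polynomial in the input length.

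\begin{lemma}\label{lem:decide}
Let $M,y,\varepsilon,\omega$ be rational, of total length $L'$. Suppose that the forms
\begin{equation}\label{eq:fixed}
\Psi_\varepsilon,\qquad w^\top\Sigma w+\lambda_j\Psi_\varepsilon\quad(0\le j\le J)
\end{equation}
are nonsingular on $\mathcal V\times\R^m$. Then the existence of an admissible vector can be decided in time $(L'+J)^{O(J)}$.
\end{lemma}

\begin{proof}
The vector $r=0$ can be tested directly, so let $r\ne0$. Fix a rational basis of $\mathcal V$. Let $c$ and $a$ be the coefficient vectors of the functionals $x_{n+1}$ and $r^\top\Sigma w$. Then $c$ is fixed, $a$ is linear in $r$, and $\ell_r$ has coefficient vector $\ell=a-\gamma c\ne0$.

Each form in \eqref{eq:forms} has matrix $H-\beta cc^\top$, where $H$ is the matrix of the corresponding form in \eqref{eq:fixed}. Here $\beta=0$ for the first form and $\beta=\gamma$ for the others. We compute the inertia of
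\[
\begin{bmatrix}H&\beta c&\ell\\ \beta c^\top&\beta&0\\ \ell^\top&0&0\end{bmatrix}
\]
in two ways. First we pivot on $\beta$, or delete the zero row and column if $\beta=0$, and use the inertia formula for a bordered matrix. Second we pivot on $H$. The result is
\[
n_+(\beta)+1+n_+\bigl((H-\beta cc^\top)|_{\ker\ell_r}\bigr)=n_+(H)+n_+(R),
\]
where $R=\diag(\beta,0)-[\beta c\ \ \ell]^\top H^{-1}[\beta c\ \ \ell]$.

The matrix $R$ is $2\times2$, so $n_+(R)$ is determined by the signs of its trace and determinant. These are polynomials of degree at most four in $\gamma$, $c^\top H^{-1}a$ and $a^\top H^{-1}a$. Consequently the nonzero admissible vectors form a union of $2^{O(J)}$ sets. Each set is defined by $O(J)$ sign conditions on polynomials of bounded degree in $O(J)$ functions of $r$ of degree at most two. Among these conditions we include \eqref{eq:ball} and $\|r\|^2>0$.

Replace each condition $\varphi>0$ by $\varphi\sigma^2=1$ and each condition $\varphi\ge0$ by $\varphi=\sigma^2$, with a new variable $\sigma$ each time. Append the new variables to the quadratic map. Summing the squares of the equations and clearing denominators gives one equation $\mathcal P(\mathcal Q(X))=0$ of bounded degree, with $N=m+O(J)$ and $k=O(J)$. The cited theorem completes the proof.
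\end{proof}

\begin{theorem}\label{th:alg}
There is an absolute constant $c$ with the following property. Fix $\delta$ such that $1/\delta\ge2$ is an integer. For inputs satisfying \eqref{eq:cond}, $\|M\|\le1$ and $p>n-s$, one can compute in time $O(L^{c/\delta})$ a number $\nu$ with
\[
\nu\le\mu_2\le16\,\nu^{1-\delta}.
\]
In particular,
\begin{equation}\label{eq:enclose}
\nu\le\mu_F\le16\sqrt{n+1}\,\nu^{1-\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Solve \eqref{eq:aug} exactly, and return $\nu=0$ if $y$ is the solution $x$. Otherwise put $J=1+1/\delta$ and carry out the following step for $i=1,2,\dots$.

Take $\omega=2^{\lceil\delta i\rceil}$ and a rational $\varepsilon\in[2^{-i},2^{1-i})$ for which the forms \eqref{eq:fixed} are nonsingular. The determinant of each form is a polynomial in $\varepsilon$ of degree exactly $2n$, because $-I$ and $\Sigma-\lambda_jI$ are nonsingular. So it suffices to try $2n(J+2)+1$ equally spaced values. Note that $\lambda_J\ge4/\varepsilon^2$. Use Lemma \ref{lem:decide} to test for an admissible vector. If there is none, stop and return $\nu=2^{-i}$.

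At termination, Theorem \ref{th:test} gives $\mu_2\ge\varepsilon\ge\nu$. If $i=1$, the upper bound follows from $\mu_2\le\|M\|\le1$. If $i>1$, the preceding test succeeded, so
\[
\mu_2\le2\cdot2^{\delta i+1}\cdot2^{2-i}=16\nu^{1-\delta}.
\]

It remains to bound $i$. Let $\mathbf x$ be the solution of \eqref{eq:aug}. If $\Delta\in\mathcal S(y)$, then $y$ is the last block of a solution of the perturbed augmented system. When $\|\Delta\|\le\sigma_{\min}(\mathcal A)/2$, it follows that
\[
\|x-y\|\le2\|\mathcal A^{-1}\|(1+\|\mathbf x\|)\|\Delta\|.
\]
By Cramer's rule, $\|\mathcal A^{-1}\|$, $\|\mathbf x\|$ and $\|x-y\|^{-1}$ are at most $2^{L^{O(1)}}$. Hence $\mu_2\ge2^{-L^{O(1)}}$. A successful test at step $i$ gives $\mu_2\le8\cdot2^{-i/2}$, so the procedure stops after $L^{O(1)}$ steps. Each step takes time $L^{O(J)}$.
\end{proof}

Our last theorem shows that this running time has the right form. The exponential time hypothesis states that, for some $c>0$, 3-SAT in $N$ variables cannot be solved in time $O(2^{cN})$. By the sparsification lemma \cite{IPZ} and the usual reduction, it implies that for some $c_0>0$, subset sum with $N$ integers of $O(N)$ bits cannot be solved in time $O(2^{c_0N})$. We split such an instance into $k$ lists, a standard device in lower bounds for $k$-SUM; compare \cite{PW}.

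\begin{theorem}\label{th:eth}
Assume the exponential time hypothesis. There is $c'>0$ such that, for every sufficiently small fixed $\delta>0$, no algorithm computes a number satisfying \eqref{eq:enclose} in time $O(L^{c'/\delta})$ on the inputs of Theorem \ref{th:alg}.
\end{theorem}

\begin{proof}
Put $k=\lfloor(1/\delta-20)/24\rfloor$, so that $k\delta\ge1/25$ for small $\delta$. Divide the $N$ integers of a subset sum instance into $k$ groups of size at most $\lceil N/k\rceil$. List the subset sums of each group, and subtract the target from the entries of the first list. Apply Lemma \ref{lem:lists} and Theorem \ref{th:embed} with $\Lambda=(n+1)W^{10}$, and divide the data by two. This choice is legitimate because $n$ does not depend on $\Lambda$. For fixed $k$, the construction time and $L$ are at most $N^{O(1)}2^{c_1N/k}$, where $c_1$ is an absolute constant.

Since $2K+6=12k+10\le1/(2\delta)$, we have $\varepsilon^{-\delta}\le\Lambda^{1/2}$. If the instance is solvable, then $\nu\le\mu_F\le W^3\varepsilon$. Conversely, if $\nu\le W^3\varepsilon$, then \eqref{eq:enclose} gives
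\[
\mu_F\le16\sqrt{n+1}\,W^3\Lambda^{1/2}\varepsilon<\Lambda\varepsilon/2,
\]
so the instance is solvable. An algorithm with running time $O(L^{c'/\delta})$ would therefore solve subset sum in time $2^{c_1(1/k+25c')N}$ times a polynomial in $N$. For $c'=c_0/(100c_1)$ and small $\delta$, this contradicts the hypothesis.
\end{proof}

\section{An example}\label{sec:ex}

The smallest case of Theorem \ref{th:embed} can be examined by hand. Take $K=l=1$, $S_1=\pm1$, $W=10$ and an integer $\Lambda\ge10^5$. Then $\Sigma=\diag(1,1,1,-1,-1)$, $A=\diag(0,1,1,1,1)$, $d=0$, $y=0$ and
\[
B=\begin{bmatrix}0&\Lambda^{-2}&0&0&0\\ -\Lambda^{-6}&0&\Lambda^{-2}&0&0\\ 0&0&0&\Lambda^{-2}&0\\ 0&0&0&0&\Lambda^{-4}\end{bmatrix}.
\]
The two signs of $S_1$ give the right-hand sides
\[
b_+=\tfrac12\Lambda^{-6}(0,-3,1,-1,3)^\top,\qquad b_-=\tfrac12\Lambda^{-6}(0,1,-3,3,-1)^\top.
\]
Change the $(4,1)$ entry of $B$ to $-X\Lambda^{-8}$, with $X=1/3$ for $b_+$ and $X=3$ for $b_-$. In both cases the objective on the feasible line becomes $(1-X^2)\Lambda^{-8}x_1^2$, where $x_1$ is the first unknown. So $y$ is stationary, and $\rho$ and $\mu_\ILSE$ are at most $3\Lambda^{-8}$.

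For $b_+$, the vector $y$ is the minimizer, and $\mu_F\le\Lambda^{-8}/3$. For $b_-$ it is the maximizer, and Theorem \ref{th:embed}(b) gives $\mu_2\ge\Lambda^{-7}$. With more blocks, deciding whether some nearby problem has $y$ as a minimizer amounts to deciding a system of quadratic inequalities.

\section{Concluding remarks}\label{sec:con}

We have shown that the normwise backward error for ILSE, defined by requiring $y$ to be a minimizer, has no polynomial time analogue of the Karlson--Wald\'en estimate unless $\mathrm P=\mathrm{NP}$. For normalized data with \eqref{eq:cond} and $p>n-s$, enclosing it as in \eqref{eq:enclose} takes time $L^{\Theta(1/\delta)}$, the lower bound being conditional on the exponential time hypothesis. The algorithm uses exact symbolic computation and is not proposed as a practical estimator. It leaves the case $p=n-s$ open.

The hardness results concern $\mu_F$ and $\mu_2$, and are consistent with the bounds of \cite{DZ} for $\mu_\ILSE$. The hard instances are very ill conditioned, and any gap between $\mu_\ILSE$ and $\mu_F$ requires $\sigma_{\min}(\mathcal A)\le\mu_\ILSE$. Indeed, if $\|\Delta\|<\sigma_{\min}(\mathcal A)$, then the augmented matrix stays nonsingular along the segment from $M$ to $M+\Delta$. Thus \eqref{eq:cond} persists by continuity, and every stationary point is a minimizer. For ordinary least squares, the estimates remain accurate beyond the corresponding threshold. Theorem \ref{th:hard} shows that for ILSE no polynomial time estimate can do so unless $\mathrm P=\mathrm{NP}$.

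\end{document}
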